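# The Long-Horizon Worst Case of Myopic Sensing in Multichannel Opportunistic Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a user who senses one of $n$ independent and statistically identical two-state Markov channels in each slot, without error, and earns a reward when the sensed channel is good. The myopic policy is known to be optimal when the channels are positively correlated over time or $n\le 3$, and it can be suboptimal otherwise. We determine how much it can lose over a long horizon. In the worst case over the number of channels, the transition probabilities and the initial beliefs, the ratio of myopic to optimal reward is $8/9+O(1-\beta)$ under a discount factor $\beta$. Over $T$ undiscounted slots it is $\rho^*+O(1/T)$, where $\rho^*\approx 0.8725$ is an explicit constant. Under the average reward criterion the ratio is always at least $9/10$, which improves the earlier guarantee of $1/2$. Finally, for every $n\ge4$ we give transition probabilities for which the myopic policy is strictly suboptimal even from the stationary initial condition. This answers a question of Ahmad, Liu, Javidi, Zhao and Krishnamachari.

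## I. Introduction

A sender has $n$ channels but can sense and use only one per slot. Each channel moves between a good state (1) and a bad state (0) according to a Markov chain with transition probabilities $p_{ij}$. The sender wants to find a good channel as often as possible. The simplest rule is the *myopic policy*, which senses the channel most likely to be good.

Ahmad, Liu, Javidi, Zhao and Krishnamachari [1] proved that this policy is optimal when $p_{11}\ge p_{01}$. For $p_{11}<p_{01}$ they proved optimality when $n=3$ or the discount factor is at most $1/2$. They also gave a four-channel, four-slot example in which another policy does better, by less than $0.05\%$. They asked whether an example exists with stationary initial beliefs. In the other direction, the best general guarantee we know of is the factor $1/2$ of Liu and Zhao [3].

In this paper we close this gap for long finite horizons and for discount factors near one, and narrow it for the average reward. With the worst case taken over all $n$, transition probabilities and initial beliefs, the fraction of the optimal reward earned by the myopic policy is as follows.

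| Criterion | Worst-case ratio |
|---|---|
| $T$ undiscounted slots | $\rho^*+O(1/T)$ |
| Infinite horizon, discount factor $\beta$ | $8/9+O(1-\beta)$ |
| Average reward | at least $9/10$, and less than $1$ |

Here
$$\rho^*=\min_{u>0}\frac{4u-2+2e^{-u}}{4u-1+e^{-2u}}\approx0.8725,\tag{1}$$
and the minimum is attained at $u^*\approx0.96$.

The loss has a simple source. A channel with strong negative correlation is good in alternate slots, so the user needs one channel for the odd slots and another for the even slots. Once the myopic policy has one of them, it searches for the other in only half of the slots. A policy that searches in every slot finds it twice as fast. Our main theorem shows that, over long horizons, no instance is asymptotically worse than this.

The proofs in [1] show that exchanging two channels in the myopic order never helps. That property fails here. We instead use an identity that expresses the myopic reward through the two largest beliefs. We control these beliefs by the probability that a fixed set of channels is entirely bad, which no policy can influence.

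Section II formulates the problem, and Section III derives the identity. Section IV treats the average reward, and Section V proves the two sharp ratios. Section VI gives the stationary counterexample. Section VII discusses related work, and Section VIII concludes.

## II. Problem Formulation

An *instance* consists of $n$, the transition probabilities, and initial beliefs $\omega_1(1),\dots,\omega_n(1)\in[0,1]$. The channels are independent, and channel $i$ is good in slot 1 with probability $\omega_i(1)$. In slot $t$ the user senses a channel $i(t)$ chosen from past observations. The slot is a *success*, worth one unit, if that channel is good. Otherwise it is a *failure*.

Given the history, the channel states remain independent. Let $\omega_i(t)$ be the conditional probability that channel $i$ is good in slot $t$, and let $q_i(t)=1-\omega_i(t)$. The next belief of the sensed channel is $p_{11}$ after a success and $p_{01}$ after a failure. Every other belief is updated by
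$$\tau(\omega)=\omega p_{11}+(1-\omega)p_{01}.$$

If a policy succeeds in slot $t$ with probability $r_t$, its rewards under the three criteria are
$$\text{(P1)}\ \ \sum_{t=1}^T r_t,\qquad \text{(P2)}\ \ \sum_{t\ge1}\beta^{t-1}r_t,\qquad \text{(P3)}\ \ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T r_t,$$
where $0<\beta<1$. We write $W_T,W_\beta,W_\infty$ for the myopic rewards and $V_T,V_\beta,V_\infty$ for the optimal ones. Define
$$\rho_T=\inf W_T/V_T,\qquad \rho_\beta=\inf W_\beta/V_\beta,$$
with the infima taken over all instances with positive optimal reward. Exchanging the order of summation gives
$$W_\beta=(1-\beta)\sum_{T\ge1}\beta^{T-1}W_T,\qquad V_\beta\le(1-\beta)\sum_{T\ge1}\beta^{T-1}V_T.\tag{2}$$

It is known that $W_T=V_T$ for every $T$ and all initial beliefs if $p_{11}\ge p_{01}$ [1, Theorem 1], if $n=3$ [1, Theorem 2], or if $n=2$ [2, Theorem 2]. The case $n=1$ is trivial. In these cases the myopic policy is therefore optimal under all three criteria, and our proofs need only cover the following case.

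**Assumption 1.** $n\ge4$ and $p_{11}<p_{01}$.

We abbreviate
$$a=p_{01},\quad b=p_{11},\quad \delta=a-b,\quad \varepsilon=1-\delta,\quad c=\tau(b)=a-\delta b.$$
The stationary belief is $\omega_o=a/(1+\delta)$, and we put $q=1-\omega_o=(1-b)/(1+\delta)$. Then
$$\tau^k(\omega)=\omega_o+(-\delta)^k(\omega-\omega_o),\qquad \tau^2(1-u)=c-\delta^2u.$$
From slot 2 on, all beliefs lie in $[b,a]$. Constants in $O(\cdot)$ are absolute, except that those in $O_n(\cdot)$ may depend on $n$.

## III. General Policies and the Myopic Policy

### A. The Myopic Policy

The channels are identical, so the myopic reward does not depend on how ties are broken. We use the following implementation from [1], [2]. List the channels in decreasing order of initial belief, and always sense the first one. After a success, reverse the list. After a failure, keep the first channel in place and reverse the rest.

Thus the policy stays on a channel after a failure and leaves it after a success. A failure followed by a success moves the first channel to the end of the list. Two consecutive successes restore the list.

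### B. A Reward Identity

For any policy, define
$$M_t=E\Big[q_{i(t)}(t)\min_{j\ne i(t)}q_j(t)\Big].$$

**Lemma 1.** The myopic policy satisfies
$$r_{t+2}=a-\delta b\,r_{t+1}-a\delta^2M_t\qquad(t\ge1).\tag{3}$$
Every policy satisfies
$$(1+\delta b)\sum_{t=2}^Tr_t\le a\sum_{t=2}^T(1-\delta^2M_t)+O(a),\tag{4}$$
and the myopic policy attains equality up to $O(a)$.

*Proof.* Define the shortfalls
$$d_t^0=E\big[(a-\omega_{i(t)}(t))\mathbf 1\{\text{failure at }t-1\}\big],\qquad d_t^1=E\big[(c-\omega_{i(t)}(t))\mathbf 1\{\text{success at }t-1\}\big].$$
Then
$$r_t=a-\delta b\,r_{t-1}-d_t^0-d_t^1.\tag{5}$$
The integrand of $d_t^0$ lies in $[0,a]$ for $t\ge2$. So does that of $d_t^1$ for $t\ge3$, because after a success in slot $t-1\ge2$ every belief is at most $\tau(b)=c$.

Condition on a history that ends with a failure in slot $t$, and let $u=\min_{j\ne i(t)}q_j(t)$. Suppose the channel sensed in slot $t+1$ has belief $x\le a$. If it is good, every belief in slot $t+2$ is at most $c-\delta^2u$. Indeed, a channel sensed in neither slot has belief at most $\tau^2(1-u)$, and the others have belief at most $\tau^2(0)$. This history therefore contributes at least $a-x+x\delta^2u\ge a\delta^2u$ to $d_{t+1}^0+d_{t+2}^1$. Hence
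$$d_{t+1}^0+d_{t+2}^1\ge a\delta^2M_t.$$
Summing (5) gives (4), since each boundary term is $O(a)$.

For the myopic policy, $d_t^0=0$. After two successes the largest belief is $c$. After a failure and then a success it is exactly $c-\delta^2u$. Thus $d_{t+2}^1=a\delta^2M_t$, which gives (3) and the equality claim. ∎

For a fixed set $K$ of channels, let
$$P_t(K)=\prod_{i\in K}\big(1-\tau^{t-1}(\omega_i(1))\big)$$
be the probability that all of them are bad in slot $t$. We write $P_t$ when $K$ contains every channel.

**Lemma 2.** Every policy satisfies $M_t\ge P_t$, and $M_t\ge(1-a)(1-r_t)$ for $t\ge2$. If $|K|=m\ge2$ and $y>0$, the myopic policy satisfies
$$M_t\le\frac{m-2}{m-1}\,y\,(1-r_t)+\frac{P_t(K)}{(m-1)y^{m-2}}.\tag{6}$$

*Proof.* Conditional independence gives $E\prod_{i\in K}q_i(t)=P_t(K)$ under every policy. The two lower bounds now follow from $q_i(t)\le1$, and from $q_i(t)\ge1-a$ for $t\ge2$.

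Let $Q_1\le Q_2$ be the two smallest of the $q_i(t)$. Under the myopic policy, $M_t=E[Q_1Q_2]$ and $1-r_t=E[Q_1]$. The arithmetic-geometric mean inequality gives
$$Q_2\le\frac{m-2}{m-1}\,y+\frac{Q_2^{m-1}}{(m-1)y^{m-2}}.$$
Multiply by $Q_1$, use $Q_1Q_2^{m-1}\le\prod_{i\in K}q_i(t)$, and take expectations. ∎

**Corollary 1.** We have
$$V_T-W_T\le(n-1)(2+\varepsilon T).\tag{7}$$
If $0<\varepsilon\le1/2$, then also
$$V_T-W_T=O\big(\varepsilon^{-1/2}+\varepsilon^{1/2}T\big).\tag{8}$$

*Proof.* Let $f_t=1-r_t$ for the myopic policy. By (3), and (6) with $y=1$,
$$f_{t+2}\le\varepsilon+M_t\le\varepsilon+f_t-\frac{f_t-P_t(K)}{m-1}.$$
Summation yields
$$\sum_{t=1}^T\big(f_t-P_t(K)\big)\le(m-1)(2+\varepsilon T).\tag{9}$$
Every policy fails in slot $t$ with probability at least $P_t$, so $m=n$ gives (7).

For (8), let $m=\lceil\varepsilon^{-1/2}\rceil$. If $n\le m$, use (7). Otherwise fix any $K$ of size $m$. Since $\omega_o\ge1/3$, for $t\ge2$ we have
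$$\tau^{t-1}(\omega)\ge\omega_o(1-\delta^{t-2})\ge\tfrac16\min\{1,\varepsilon(t-2)\}.$$
Hence $\sum_{t\le T}P_t(K)\le2+6/(m\varepsilon)+Te^{-m/6}$. Together with (9) and $V_T\le T$, this proves (8). ∎

## IV. The Average Reward

The main result of this section is the following.

**Theorem 1.** Every instance satisfies $W_\infty\ge\frac9{10}V_\infty$. Moreover, if $0<\delta<1$, then for all $T$,
$$W_T\ge\tfrac9{10}V_T-O(a/\varepsilon).\tag{10}$$

We will reduce the theorem to an inequality in $\delta$ alone, which we prove first. Put
$$(B,\Gamma)=\begin{cases}\big(0.2,\ \delta^2/(1+\delta)^4\big),&n=4,\\ \big(0.15,\ \delta^2/(1+\delta)^5\big),&n=5,\\ \big(0.125,\ \delta^2\varepsilon^2\big),&n\ge6,\end{cases}$$
and
$$\Lambda=\frac{\delta^2}{1-0.225\,\delta^2(1+\delta)}\left(\frac{0.9\,\varepsilon}{1+\delta}+\frac{B}{(1+\delta)^2}\right).$$

**Lemma 3.** For $0<\delta\le1$, we have $\Lambda\le0.1+0.9\,\Gamma$.

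*Proof.* Substitute $\delta=1/(1+z)$ with $z\ge0$, and let $D=0.55+2.775z+3z^2+z^3$. Then
$$\Lambda=\frac{(1+z)\big[0.9z(2+z)+B(1+z)^2\big]}{(2+z)^2D}.$$
Multiplying $0.1+0.9\Gamma-\Lambda$ by the positive factor below gives a polynomial with the listed exact coefficients.

| $n$ | $\Gamma$ | Factor | Coefficients of $1,z,z^2,\dots$ |
|---|---|---|---|
| 4 | $\frac{(1+z)^2}{(2+z)^4}$ | $(2+z)^4D$ | 0.575, −0.7125, 0.19, 7.0975, 9.475, 4.8775, 1.1, 0.1 |
| 5 | $\frac{(1+z)^3}{(2+z)^5}$ | $(2+z)^5D$ | 1.055, −2.5375, −5.2225, 8.7375, 23.1975, 18.78, 7.1275, 1.3, 0.1 |
| $\ge6$ | $\frac{z^2}{(1+z)^4}$ | $(1+z)^4(2+z)^2D$ | 0.095, −0.465, −1.54, 5.2925, 17.85, 21.2275, 13.6, 5.1525, 1.1, 0.1 |

Discard the terms of degree at least five, which are nonnegative. Then apply $z^3\ge2sz^2-s^2z$ and $z^4\ge2s^2z^2-s^4$, with $s=1/3$ in the first two rows and $s=1/5$ in the third. The three polynomials are at least
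$$0.45-1.51z+7z^2,\qquad 0.76-3.51z+5.75z^2,\qquad 0.066-0.68z+2z^2,$$
respectively. Each of these has negative discriminant and is therefore positive. ∎

*Proof of Theorem 1.* If $\delta=1$, then (7) gives $W_\infty=V_\infty$. It remains to prove (10), and we may assume $T\ge2$.

Let $r_t,M_t$ refer to the myopic policy, and $r_t^*,M_t^*$ to an optimal policy for horizon $T$. A bar denotes the average over $2\le t\le T$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to an additive $O(1/(\varepsilon T))$. Set
$$I=\frac a{1+\delta b},\qquad \lambda=1-\frac{\bar r}{I},\qquad \lambda^*=1-\frac{\bar r^*}{I}.$$
Lemma 1 gives $\lambda\lesssim\delta^2\bar M$ and $\lambda^*\gtrsim\delta^2\bar M^*\ge0$. We will also use
$$\varepsilon(1-b)^2\le1-I=\frac{\varepsilon(1-b)}{1+\delta b}\le\varepsilon(1-b),\qquad qI\le(1+\delta)q(1-q)\le\frac{1+\delta}4.\tag{11}$$

Fix a set $K$ of size $m=\min\{n,6\}$. For $t\ge2$, each factor of $P_t(K)$ differs from $q$ by at most $\delta^{t-1}\le2q\delta^{t-2}$. Thus
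$$\bar P(K)=q^m\big(1+O(1/(\varepsilon T))\big).$$

*The myopic policy.* Apply (6) with $y=0.9q(m-1)/(m-2)$. The number $\frac1{m-1}\big(\frac{m-2}{0.9(m-1)}\big)^{m-2}$ equals $0.182\ldots$, $0.144\ldots$ and $0.1248\ldots$ for $m=4,5,6$. It is therefore at most $B$, and
$$\bar M\lesssim0.9q(1-\bar r)+Bq^2.$$
Substituting $1-\bar r=1-I+I\lambda$ gives
$$\lambda(1-0.9\delta^2qI)\lesssim\delta^2\big(0.9q(1-I)+Bq^2\big).$$
By (11), the factor multiplying $\lambda$ is at least $1-0.225\delta^2(1+\delta)\ge0.55$. Using (11) again, with $q=(1-b)/(1+\delta)$, we obtain
$$\lambda\lesssim(1-b)^2\Lambda.\tag{12}$$

*The optimal policy.* For $n\ge6$, Lemma 2, the identity $1-a=\varepsilon-b$, and $1-\bar r^*\gtrsim1-I$ give
$$\lambda^*\gtrsim\delta^2(\varepsilon-b)(1-I)\ge(1-b)^2(\Gamma-\delta^2\varepsilon b).$$
For $n=4,5$, Lemma 2 gives
$$\lambda^*\gtrsim\delta^2q^n=(1-b)^n\Gamma\ge(1-b)^2(\Gamma-3\Gamma b).$$
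In the first case $\delta^2\varepsilon\le4/27$, and in the second $\Gamma\le1/16$. So in both cases
$$\lambda^*\gtrsim(1-b)^2(\Gamma-2b/9).\tag{13}$$

Combining (12), (13) and Lemma 3,
$$\lambda-0.9\lambda^*\lesssim0.1(1-b)^2(1+2b)\le0.1.$$
Consequently $\bar r-0.9\bar r^*=I(0.1-\lambda+0.9\lambda^*)\ge-O(a/(\varepsilon T))$. Multiplying by $T-1$ and using $r_1\ge r_1^*$ proves (10). ∎

## V. Finite Horizon and Discounted Reward

The error term in (10) is large when the channels are nearly periodic. This is the regime that determines the worst case.

**Theorem 2.** With $\rho^*$ as in (1),
$$\rho_T=\rho^*+O(1/T),\qquad \rho_\beta=\tfrac89+O(1-\beta).$$

We treat the two criteria together, using the notation

- $N=T$, $\rho=\rho^*$ and $w(x)=\mathbf 1\{x\le T/2\}$ for (P1);
- $N=1/(1-\beta)$, $\rho=8/9$ and $w(x)=\beta^{2x}$ for (P2).

We write $W,V$ for the corresponding rewards and assume $N\ge2$. Giving slots $2k-1$ and $2k$ the weight $w(k)$ changes any reward by $O(1)$. Also, for a nonincreasing summable function with values in $[0,1]$, the sum over $k\ge1$ is within 1 of the integral. All integrals are over $[0,\infty)$.

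The two constants arise from
$$\min_{\theta>0}\frac{\int w(x)(2-e^{-\theta x})\,dx}{\int w(x)(2-e^{-2\theta x})\,dx}=\rho.\tag{14}$$
For (P1), this is (1) with $u=\theta T/2$. For (P2), put $s=-2\ln\beta$. The quotient is then
$$\frac{(s+2\theta)^2}{(s+\theta)(s+4\theta)}=\frac89+\frac{(s-2\theta)^2}{9(s+\theta)(s+4\theta)}.$$
In both cases the minimizing $\theta$ is $O(1/N)$.

Define the *phase* of a channel in slot $t$ to be the parity of $t$ if the channel is good, and the opposite parity if it is bad. Slot $t$ is a success exactly when the phase of the sensed channel is the parity of $t$. A channel changes phase when its state repeats. This has probability $b$ or $1-a$, both of which are at most $\varepsilon$.

### A. A Worst-Case Example

**Example 1.** Let $p_{01}=1$, $p_{11}=0$ and $n\ge N^2$. Let every initial belief be $\eta=1-e^{-\theta}$, where $\theta$ attains (14). Phases never change, and each channel has odd phase independently with probability $\eta$.

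As long as it has seen only even phases, the myopic policy spends two slots on each channel. Hence $r_{2k-1}\le1-e^{-\theta k}$, and
$$W\le\int w(x)(2-e^{-\theta x})\,dx+O(1).$$

Compare this with the policy that senses a new channel in each slot until it has seen both phases, and then alternates between two channels of opposite phases. During the first $n$ slots it satisfies
$$r_{2k}\ge1-\eta,\qquad r_{2k-1}\ge1-(1-\eta)^{2k-2}-\eta\ge1-e^{-2\theta k}-3\eta.$$
The later slots have total weight $O(1)$, and $\eta N=O(1)$. Thus
$$V\ge\int w(x)(2-e^{-2\theta x})\,dx-O(1),$$
and $W/V\le\rho+O(1/N)$. For (P2), the initial beliefs are simply $\eta=1-\beta$, and the two bounds read $W\le\frac23N+O(1)$ and $V\ge\frac34N-O(1)$.

For fixed $n$ and $N$, the rewards of both policies are continuous in $(p_{01},p_{11})$. The same bound on $W/V$ therefore holds for suitable channels with $0<p_{11}<p_{01}<1$.

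### B. The Matching Guarantee

Assume $\varepsilon\le1/2$ and fix a parity $\sigma$. Number the channels so that their probabilities of having phase $\sigma$ in slot 1 satisfy $\eta_1\ge\dots\ge\eta_n$. Set $\eta_j=0$ for $j>n$, and define
$$A(k)=\prod_{j=1}^k(1-\eta_j),\qquad G(k)=\gamma\sum_{j=1}^k\min\{j,n\},\qquad \gamma=\ln(1/\delta).$$
Let $t_k\in\{2k-1,2k\}$ be the $k$th slot of parity $\sigma$. The next two lemmas compare how fast phase $\sigma$ can be found by any policy and by the myopic policy.

**Lemma 4.** Every policy satisfies $r_{t_k}\le1-A(2k)e^{-2G(k)}$.

*Proof.* It suffices to consider a deterministic policy. Take the sequence of channels that it senses in slots $1,\dots,t_k$ when it never sees phase $\sigma$. Let $\ell_i$ be the last slot in which channel $i$ occurs in this sequence. At most $2k$ channels occur, and their $\ell_i$ are distinct. Therefore
$$\sum_i\ell_i=\sum_{t=1}^{2k}\#\{i:\ell_i\ge t\}\le\sum_{j=1}^{2k}\min\{j,n\}\le4\sum_{j=1}^k\min\{j,n\}.$$

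Slot $t_k$ is a failure if each of these channels starts outside phase $\sigma$ and keeps its phase through slot $\ell_i$. They all start outside phase $\sigma$ with probability at least $A(2k)$. A channel keeps its phase for two transitions with probability $a(1-b)\ge\delta$. It thus keeps it through slot $\ell_i$ with probability at least $\delta^{\ell_i/2}$. By independence, the failure probability is at least $A(2k)e^{-2G(k)}$. ∎

**Lemma 5.** The myopic policy satisfies
$$r_{t_k}\ge1-A(k)e^{-G(k)}-O\big(1/n+\varepsilon k+\varepsilon^2k^3\big).$$

*Proof.* Let $F$ be the event that phase $\sigma$ is not seen in slots $1,\dots,t_k$. If it is first seen in slot $t_k$, that slot is a success. If it is first seen earlier, on channel $i$, then channel $i$ is good in slot $t_k$ with probability at least $1-2\varepsilon k$. The myopic choice always has belief at least $\omega_i(t_k)$. Hence
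$$r_{t_k}\ge1-\Pr(F)-2\varepsilon k.$$

Put $m_j=\min\{j,n\}$, $\eta_j'=\eta_j\mathbf 1\{j<n\}$ and $\alpha=\delta^{2k}$. We claim that, if $j\le k$ and phase $\sigma$ has not been seen before slot $t_j$, the largest belief in that slot is at least
$$\nu_j=\omega_o\big(1-\delta^{2(m_j-1)}\big)+\alpha\eta_j'.$$
On such a history, each earlier slot of parity $\sigma$ was a failure, and the next slot used the same channel.

- If $j\ge n$, some channel was not sensed in the preceding $2(n-1)$ slots. Its belief is at least $\tau^{2(n-1)}(0)=\nu_j$.
- If $j<n$, one of the channels $1,\dots,j$ has never been sensed. (When $\sigma$ is even, we may take the channel sensed in slot 1 to be channel $n$.) Its belief in slot $t_1$ was at least $\delta\eta_j$. Its present belief is therefore at least $\tau^{2(j-1)}(\delta\eta_j)\ge\nu_j$.

This proves the claim, so $\Pr(F)\le\prod_{j\le k}(1-\nu_j)$.

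We have $\omega_o\ge(1-\varepsilon)/2$, $1-\delta^\ell\ge\ell\varepsilon-\ell^2\varepsilon^2/2$ and $\gamma=\varepsilon+O(\varepsilon^2)$. These give
$$1-\nu_j\le1-\gamma m_j-\alpha\eta_j'+O(\varepsilon+\varepsilon^2k^2)\le e^{-\gamma m_j}(1-\alpha\eta_j')+O(\varepsilon+\varepsilon^2k^2).$$
In a product of numbers in $[0,1]$, the errors at most add. Thus
$$\Pr(F)\le e^{-G(k)}\prod_{j\le k}(1-\alpha\eta_j')+O(\varepsilon k+\varepsilon^2k^3).$$
The last product is convex in $\alpha\in[0,1]$, so it is at most $1-\alpha+\prod_{j\le k}(1-\eta_j')$. Here $1-\alpha\le2\varepsilon k$. Finally, $\prod_{j\le k}(1-\eta_j')$ exceeds $A(k)$ by at most $\eta_n(1-\eta_n)^{n-1}\le1/n$. ∎

We next show that the constant discovery rate of Example 1 is the least favorable one.

**Lemma 6.** Let $A:[0,\infty)\to(0,1]$ be continuous, nonincreasing and log-convex, with $A(0)=1$. Let $G$ be continuous, nondecreasing and convex, with $G(0)=0$. Then
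$$\int w(x)\big(2-A(x)e^{-G(x)}\big)dx\ \ge\ \rho\int w(x)\big(2-A(2x)e^{-2G(x)}\big)dx.$$

*Proof.* The left side minus the right side equals $2(1-\rho)\int w-\int A(y)L(y)\,dy$, where
$$L(y)=w(y)e^{-G(y)}-\tfrac\rho2\,w(y/2)e^{-2G(y/2)}.$$
By convexity, $G(y)-2G(y/2)$ is nondecreasing. Where it is defined, $w(y)/w(y/2)$ is nonincreasing and falls from 1 to 0. Hence there is $y_0\in(0,\infty)$ with $L\ge0$ before $y_0$ and $L\le0$ after it.

Choose $\theta\ge0$ with $e^{-\theta y_0}=A(y_0)$. Log-convexity gives $A(y)\le e^{-\theta y}$ before $y_0$ and $A(y)\ge e^{-\theta y}$ after it. Replacing $A(y)$ by $e^{-\theta y}$ therefore cannot increase the difference of the two sides. After this replacement, the difference is $\int w(x)\phi(H(x))\,dx$, where
$$H(x)=\theta x+G(x),\qquad \phi(v)=2-e^{-v}-\rho(2-e^{-2v}).$$

If $H\equiv0$, this integral is positive. Otherwise choose $x_0$ with $H(x_0)=v_0:=\ln(2\rho)>0$, and let $\theta'=v_0/x_0$. Convexity gives $H(x)\le\theta'x\le v_0$ for $x\le x_0$, and $H(x)\ge\theta'x\ge v_0$ for $x\ge x_0$. The function $\phi$ decreases on $[0,v_0]$ and increases afterwards. Thus $\phi(H(x))\ge\phi(\theta'x)$ for all $x$, and $\int w(x)\phi(\theta'x)\,dx\ge0$ by (14). ∎

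*Proof of Theorem 2.* By Example 1, it remains to show that $W/V\ge\rho-O(1/N)$ for every instance.

The myopic policy has $r_{t+1}\ge a(1-r_t)$, so $r_t+r_{t+1}\ge a$. Hence $V\ge W\ge aN/3$. By (2), the bounds (7), (8) and (10) hold under both criteria with $N$ in place of $T$. Fix a sufficiently small absolute constant $\kappa\in(0,1/2)$, and recall that $\rho<0.9$.

*Case (1): $\varepsilon\ge\kappa$.* By (10), $W/V\ge0.9-O(1/N)$.

In the remaining cases $\varepsilon<\kappa$, so $V\ge N/6$.

*Case (2): $\varepsilon N^2\ge1/\kappa$.* By (8), $V-W\le C\sqrt\kappa\,N$, where $C$ does not depend on $\kappa$. For small $\kappa$ this gives $W/V\ge0.9$.

*Case (3): $\varepsilon N^2<1/\kappa$ and $n\le\kappa N$.* By (7), $V-W\le2\kappa N+1$. For small $\kappa$ this gives $W/V\ge0.9-O(1/N)$.

*Case (4): $\varepsilon N^2<1/\kappa$ and $n>\kappa N$.* The errors in Lemma 5 have weighted sum
$$O(N/n+\varepsilon N^2+\varepsilon^2N^4)=O(1).$$
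For one of the two parities, at least half of the channels have $\eta_j\ge1/2$. For that parity $A(k)\le2^{-k}+2^{-n/2}$. Lemma 5 then shows that the myopic policy loses only $O(1)$ reward in all slots of that parity.

Let $A,G$ now belong to the other parity. If $\eta_1=1$, the same conclusion holds for it, and $W\ge V-O(1)$. Otherwise, extend $\ln A$ and $G$ linearly between the integers. Both have nondecreasing increments, so Lemma 6 applies. Using Lemmas 5, 6 and 4 in turn,
$$\begin{aligned}W&\ge\int w(x)\big(2-A(x)e^{-G(x)}\big)dx-O(1)\\&\ge\rho\int w(x)\big(2-A(2x)e^{-2G(x)}\big)dx-O(1)\ \ge\ \rho V-O(1).\end{aligned}$$
Dividing by $V\ge N/6$ completes the proof. ∎

## VI. A Counterexample with Stationary Initial Beliefs

Example 1 and the example in [1] both start far from stationarity. We now show that this is not needed for the myopic policy to be suboptimal.

**Theorem 3.** Fix $n\ge4$. Let $p_{11}=\xi$ and $p_{01}=1-\xi$, and start every channel at the stationary belief $1/2$. For every sufficiently small $\xi>0$, the myopic policy is strictly suboptimal for (P3), for (P1) when $T$ is large enough, and for (P2) when $\beta$ is close enough to 1.

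Record the channel states in the order of the list of Section III-A. As observed in [2, Corollary 1], under the list rule they form a Markov chain $S(t)$ on $\{0,1\}^n$. Here all its transition probabilities are positive. There is therefore a relative value function $h$ [8] satisfying
$$W_\infty+h(s)=s_1+E\big[h(S(t+1))\mid S(t)=s\big].\tag{15}$$

**Lemma 7.** Let $0<\xi<1/2$. If $s'$ is a permutation of $s$, then $h(s')-h(s)=O_n(1)$. Moreover,
$$h(0,1,1,\dots,1)-h(1,0,1,\dots,1)=n-3+O_n(\xi).$$

*Proof.* Run the two lists on the same channel realization. When all channels first have the same state, the two chains coincide. By (15), $h(s')-h(s)$ is the expected difference in reward before that time.

Call a transition a *change* if some channel changes phase. Consider an interval without changes in which both phases are present. In it, a list fails at most $n$ times. Indeed, each failure and the following success advance the list by one channel, and after two consecutive successes there are no more failures.

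Given that a change occurs, it affects exactly one prescribed channel with probability at least $2^{1-n}/n$. So the expected number of changes until all phases agree is $O_n(1)$. This proves the first claim.

For the second claim, there is no change up to slot $2n-2$ with probability $1-O_n(\xi)$. On that event, during the first $2n-3$ slots, the list starting from $(1,0,1,\dots,1)$ fails $n-2$ times. The list starting from $(0,1,1,\dots,1)$ fails once. Both are in state $(1,0,\dots,0)$ in slot $2n-2$. By (15) and the first claim, the complementary event contributes $O_n(\xi)$. ∎

*Proof of Theorem 3.* Divide time into blocks of $2n$ slots, and follow the list rule with one exception. If the first $2n-1$ observations of a block are $0,1,0,\dots,1,0$, exchange the first two entries of the list before sensing in the last slot of the block. In each block this happens with probability at least $\xi^{2n-1}$.

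On this event every channel has been sensed during the block. Just before the exchange, the first two channels have beliefs $a$ and $c=a-\delta\xi$. All other channels have beliefs $1-O_n(\xi)$. Let $Y$ be the vector of their states. By conditional independence and Lemma 7, the exchange increases the conditional expectation of $h$ by
$$\big[a(1-c)-(1-a)c\big]\,E\big[h(0,1,Y)-h(1,0,Y)\big]=\delta\xi\big(n-3+O_n(\xi)\big).$$
For small $\xi$, this is at least $\delta\xi/2$.

Now apply (15) in every slot to the list after any exchange, and sum. The terms in $h$ telescope, except for two boundary terms and the gains from the exchanges. The modified policy thus earns at least $W_T+C_1T-C_2$ in $T$ slots, where $C_1>0$ and $C_2$ depend only on $n$ and $\xi$. This proves the claims for (P1) and (P3). Averaging over $T$ as in (2) proves the claim for (P2). ∎

## VII. Discussion and Related Work

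The model is a restless bandit in the sense of Whittle [4]. Liu and Zhao [3] showed that Whittle's index policy is equivalent to the myopic policy for identical channels. When $k$ of $n$ negatively correlated channels are sensed per slot, they obtained the approximation factor $\max\{1/2,k/n\}$. Theorems 1 and 2 improve this for $k=1$. The assumption of identical channels is essential. Without it, Guha, Munagala and Shi [5] showed that the myopic policy can lose a factor of order $n$.

Zhao, Krishnamachari and Liu [2] found the list structure and gave parameter-dependent bounds on the myopic throughput. In their numerical experiments, the losses under negative correlation were small and tended to shrink with the horizon. Theorem 2 shows that the worst-case relative loss does not vanish, although the instance that attains it depends on the horizon.

For sensing several channels at once, see the counterexamples of Wang and Chen [6] and the sufficient conditions of Liu, Liu and Ahmad [7]. The infinite-horizon condition for $p_{11}<p_{01}$, as printed in Table I of the arXiv version of [7], holds automatically when one channel is sensed. By Theorem 3, it cannot be sufficient in that form.

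The exchange calculation in Section VI uses the linearity property from [1], combined with standard policy improvement [8]. Comparison with an exponential through a single crossing, as in Lemma 6, is a classical device in reliability theory [9].

We have not determined the exact worst-case ratio for (P3), which lies in $[9/10,1)$. Nor does Theorem 2 give the exact ratio for a fixed $T$ or $\beta$. In particular, we do not know whether $\rho_T\ge\rho^*$ and $\rho_\beta\ge8/9$ hold without error terms.

## VIII. Conclusion

We quantified how far myopic sensing of identical two-state Markov channels can fall short of optimality. Its worst-case ratio tends to $\rho^*\approx0.8725$ as the horizon grows, and to $8/9$ as the discount factor tends to one. Under the average reward criterion it always earns at least $9/10$ of the optimum. For every $n\ge4$ it can be strictly suboptimal, even when the channels start in steady state.
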